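\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\newcommand{\bdiv}{\mathbin{\mathrm{div}}}
\newcommand{\JUMP}{\mathrm{JUMP}}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\Res}{Res}
\renewcommand{\algorithmicensure}{\textbf{Result:}}
\renewcommand{\algorithmiccomment}[1]{\hfill\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Fast in-place Euclidean algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

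\begin{document}
\maketitle

\begin{abstract}
Dumas and Grenet have shown that polynomials can be multiplied and divided
fast within the memory of their operands, if these may be modified and later
restored. We show that the whole Euclidean algorithm can be run in
quasi-linear time in the same model, which allows $\bigO{1}$ extra field
elements and $\bigO{\log n}$ pointers in degree $n$. To our knowledge, the
previous methods for this model are quadratic.

Over any field, we replace two polynomials by their sequence of quotients and
their gcd, and conversely. We deduce algorithms for the resultant, the B\'ezout
cofactors and nonsingular Sylvester systems. For any modulus $B$ and any $A$
coprime to $B$, we also obtain the over-place operations
$A\gets A^{-1}\bmod B$ and $C\gets A^{\pm1}C\bmod B$. All the algorithms are
deterministic and make no genericity assumption. If $\M(n)$ is the cost of an
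in-place accumulating product, they take $\bigO{\M(n)\log^4n}$ operations, and
$\bigO{\M(n)}$ if $\M(n)=\Theta(n^{1+\epsilon})$ for some $\epsilon>0$.

The main tool is a half-gcd algorithm that never stores a transition matrix. It
applies this matrix to arbitrary data borrowed from the operands, and repairs
these data only once, after the whole recursion.
\end{abstract}

\tableofcontents

\section{Introduction}

Fast algorithms in computer algebra usually need much more memory than the
classical ones, and one would like to know when this is unavoidable. For
multiplication, division, evaluation and interpolation of polynomials, Giorgi,
Grenet and Roche have shown that the initially free output space is enough to
run fast algorithms~\cite{GGR19,GGR20}. Dumas and Grenet~\cite{DG} have treated
the case where no cell is free, because the result is accumulated into an input
or replaces it. By allowing temporary changes to the inputs, they obtain fast
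in-place products, triangular Toeplitz operations and Euclidean divisions.
Their last reduction is the accumulating product $R\pe AC\bmod B$ in an
extension field.

The remaining field operation is inversion, and it leads to the Euclidean
algorithm. Two kinds of methods are known here. The half-gcd
algorithm~\cite{Sch71,Moe73,BGY80} is quasi-linear, but uses linear extra
space. On the other side, work on quantum circuits has produced reversible
versions of the classical algorithm, in which the growing cofactors or
quotients share their registers with the shrinking
remainders~\cite{PZ03,KZ04}. For two polynomials of degree $n$ over a binary
field, Khattar \emph{et al.}~\cite{Kha25} need essentially only the $2n$ input
registers, with $\Theta(n^2)$ multiplications. Replaying the recorded steps
also gives over-place modular multiplication, again at a quadratic
cost~\cite{Kha25,Sch26}. Subquadratic over-place multiplication and division
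are known modulo $X^n$~\cite{DG} and, by quantum circuits, for integers
modulo $2^n$~\cite{HSW26}. These moduli make the problem triangular, so that no
gcd is involved.

We prove that quasi-linear time and in-place computation can be reached
together. Let $\M(n)$ be the cost of an in-place accumulating product
(Section~\ref{ssec:notations}), and let
\[
\M_k(n)=\begin{cases}
\M(n)&\text{if $\M(n)=\Theta(n^{1+\epsilon})$ for some $\epsilon>0$,}\\
\M(n)\log^kn&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $\F$ be a field and $A,B,C\in\F[X]$, with $A\ne0$ and
$\deg A,\deg C<\deg B=n$. In the model of Section~\ref{ssec:model}, where all
the operands are writable, there are deterministic in-place algorithms for the
following tasks. In $\bigO{\M_3(n)}$ operations:
\begin{enumerate}[label=(\alph*)]
\item\label{it:gcd} the accumulation $C\pe\gcd(A,B)$;
\item\label{it:syl} if $\gcd(A,B)=1$, the replacement of $(U,V)$ by $UA+VB$,
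  where $\deg U<n$ and $\deg V<\deg A$, and the converse.
\end{enumerate}
In $\bigO{\M_4(n)}$ operations:
\begin{enumerate}[label=(\alph*),resume]
\item\label{it:cf} the replacement of $(B,A)$ by its sequence of Euclidean
  quotients and its last non-zero remainder, and the converse;
\item\label{it:res} the resultant of $A$ and $B$, and the accumulation of their
  B\'ezout cofactors;
\item\label{it:mod} if $\gcd(A,B)=1$, each of $A\gets A^{-1}\bmod B$,
  $C\gets AC\bmod B$ and $C\gets A^{-1}C\bmod B$.
\end{enumerate}
\end{theorem}

These bounds are $n(\log n)^{\bigO{1}}$ over every field. With suitable roots
of unity, they are $\bigO{n\log^4n}$ and $\bigO{n\log^5n}$. With Karatsuba or
Toom--Cook multiplication, they match the cost of the usual half-gcd up to a
constant factor. Table~\ref{tab:compare} compares the methods.

\begin{table}[ht]\centering
\caption{Algorithms for the Euclidean quotients and the modular inverse.}
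\label{tab:compare}
\begin{tabular}{lcc}
\toprule
Algorithm & Operations & Extra algebraic registers\\
\midrule
Half-gcd \cite{Sch71,Moe73,BGY80} & $\bigO{\M_1(n)}$ & $\bigO{n}$\\
Register sharing \cite{Kha25} & $\bigO{n^2}$ & $\bigO{1}$\\
Theorem~\ref{thm:main} & $\bigO{\M_4(n)}$ & $\bigO{1}$\\
\bottomrule
\end{tabular}
\end{table}

The obstacle is the transition matrix $T$ returned by each recursive call of
the half-gcd. There is no room for it, and since nothing may be discarded, no
room appears as the degrees decrease. The standard remedy of catalytic
computation~\cite{BC92,BCKLS14,OSW26} is to add an intermediate result to
occupied cells, use it, and subtract it. But this repeats the recursive call,
and the repetitions multiply from one level to the next.

We avoid them as follows. We read some occupied cells as a $2\times2$
polynomial matrix $Y$, which we call a \emph{frame}. A long vector $v$ is
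divided by $Y$ over-place, so that
\begin{equation}\label{eq:idea}
v=Yu+X^k\rho\qquad\text{and hence}\qquad Tv=(TY)u+X^k\,T\rho,
\end{equation}
where $\rho$ is short. The quotient $u$ stays where it is, the recursion
overwrites $Y$ and $\rho$ by $TY$ and $T\rho$, and $Tv$ is rebuilt from the new
frame. The frame is \emph{not} restored, because its new content is an equally
good frame for the next call. Each level then adds only three vectors to those
carried by the recursion. Moreover the changes made to the frames do not depend
on $v$. A single backward run without $v$ therefore repairs all of them and
leaves $Tv$ in memory.

The rest of this section fixes the model and recalls the classical algorithm.
Section~\ref{sec:division} develops the divisions of vectors, and
Section~\ref{sec:jump} gives the recursion, which borrows a linear number of
cells. In Section~\ref{sec:euclid} we find these cells in the operands and
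prove parts~\ref{it:gcd} and~\ref{it:cf} of Theorem~\ref{thm:main}. The other
parts are proved in Section~\ref{sec:modular}.

\subsection{Computational model}\label{ssec:model}

We work on the algebraic RAM of~\cite{DG}. An algebraic register, or
\emph{cell}, holds an element of $\F$, and a pointer holds an integer of
$\bigO{\log n}$ bits. Field operations, zero tests and pointer operations have
unit cost. An algorithm is \emph{in-place} if, besides its operands, it uses
$\bigO{1}$ cells and $\bigO{\log n}$ pointers, call stack included. It may
write to any operand, but those that do not receive the result must end with
their initial content. We say \emph{over-place} when the result replaces an
operand.

Some of our intermediate routines \emph{borrow} cells. These are additional
cells with arbitrary content, which is restored at the end. The algorithms of
Theorem~\ref{thm:main} borrow nothing outside their operands.

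An \emph{array} is a concatenation of $\bigO{1}$ runs of consecutive cells,
each read in either direction. It is described by $\bigO{1}$ pointers, and its
content can be reversed or rotated in-place in linear time.

\subsection{Notations and basic operations}\label{ssec:notations}

Let $\PP_m$ be the space of polynomials of degree less than $m$, stored in $m$
cells. We write $\bdiv$ and $\bmod$ for quotient and remainder, and $\lc$ for
the leading coefficient. We use three operations on pairwise disjoint arrays of
lengths at most $n$.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} For $y\in\PP_m$ and $i\ge0$, add or subtract
  $(xx'\bdiv X^i)\bmod X^m$ to $y$.
\item\label{B2} For $x\in\PP_m$ and $y(0)\ne0$, replace $x$ by
  $xy^{\pm1}\bmod X^m$.
\item\label{B3} For $x\in\PP_m$ with $x(0)\ne0$, replace $x$ by
  $x^{-1}\bmod X^m$, borrowing $m$ cells.
\end{enumerate}
We define $\M(n)$ as a bound on the in-place cost of~\ref{B1}, with $\M(n)/n$
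non-decreasing and $\M(2n)=\bigO{\M(n)}$. Operation~\ref{B1} is an accumulating
band Toeplitz product. By~\cite[Sections~4--6]{DG}, one can take
$\M(n)=\bigO{n^{\log_23}}$ over any field, and $\M(n)=\bigO{n\log n}$ given a
root of unity of large enough power-of-two order.

Operation~\ref{B2} is in-place and costs $\bigO{\M_1(n)}$~\cite[Section~6.3]{DG}.
Indeed, for $x=x_0+X^jx_1$ with $j=\lceil m/2\rceil$, one multiplies $x_1$ by
$y$ recursively, adds $x_0y\bdiv X^j$ to it by~\ref{B1}, and multiplies $x_0$
by $y$ recursively. Division undoes these steps. For~\ref{B3}, borrow
$w\in\PP_m$, save $w(0)$ in a register and set it to $1$. After
$x\gets xw$; $w\gets w/x$; $x\gets xw$, it remains to exchange $x$ and $w$ and
to reset $w(0)$. This also costs $\bigO{\M_1(n)}$.

The next lemma is needed only for fields that lack roots of unity. It combines
the synthetic roots of~\cite{CK91} with the usual way to compute a product in
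occupied registers~\cite{BC92,BCKLS14}. See~\cite{OSW26} for quasi-linear
multiplication with a separate catalytic memory.

\begin{lemma}\label{lem:anyfield}
Over any field, one can take $\M(n)=n(\log n)^{\bigO{1}}$.
\end{lemma}
\begin{proof}
Let $n$ be the largest of the three lengths. For bounded $n$, use the classical
product. Otherwise take $p\in\{2,3\}$ invertible in $\F$, and let $m$ be the
largest power of $p$ with $4m^2\le n$. Let $S=\F[Z]/(\Phi_m)$ and
$R=S[Y]/(Y^m-1)$, where $\Phi_m(Z)=\Phi_p(Z^{m/p})$ is the cyclotomic
polynomial. Then $m/2\le\dim S<m$, and $Z$ is a principal $m$th root of unity
in $S$. An element of $S$ has $m/p$ coefficients in the subring $\F[Z^{m/p}]$,
of dimension at most $2$. Multiplication by a power of $Z$ rotates and scales
these coefficients. So the radix-$p$ FFT of an element of $R$ and its inverse
are in-place and cost $\bigO{m^2\log m}$. An accumulating product in $R$ takes
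six transforms and $m$ accumulating products in $S$, each made of $\bigO{1}$
operations~\ref{B1} of size $m$.

Let $d=\lfloor m/4\rfloor$ and cut the three arrays into $\bigO{1}$ blocks of
length at most $d^2$. Let $\iota:\PP_{d^2}\to R$ be the linear map that sends
$X^{i+dj}$ to $Z^iY^j$ for $i,j<d$. No reduction occurs in
$\iota(x)\iota(x')$. So each triple of blocks requires an update
$y\pe\pi(\iota(x)\iota(x'))$, where the linear map $\pi$ substitutes $(X,X^d)$
for $(Z,Y)$ and extracts a range of coefficients. Borrow
$\alpha,\alpha',\beta\in R$ from the longest array, outside its current block.
By adding and removing $\iota(x)$ in $\alpha$ and $\iota(x')$ in $\alpha'$, we
can add
\[
\iota(x)\iota(x')=(\alpha+\iota(x))(\alpha'+\iota(x'))
-\alpha(\alpha'+\iota(x'))-(\alpha+\iota(x))\alpha'+\alpha\alpha'
\]
to $\beta$ with four accumulating products in $R$. We do this between
$y\me\pi(\beta)$ and $y\pe\pi(\beta)$, and then undo it. Hence
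$\M(n)=\bigO{m\M(m)+n\log n}$ with $m\le\sqrt n$. The recursion has depth
$\bigO{\log\log n}$, and the bound follows.
\end{proof}

\subsection{Classical algorithm}\label{ssec:classical}

We use the form of Euclid's algorithm that removes one low-order coefficient at
a time, as in~\cite{BK84,BY19}. A \emph{vector} is a column
$v=(f,g)\in\F[X]^2$. It is \emph{regular} if $f(0)\ne0$, and its \emph{slope}
is then the power series $g/f$.

\begin{algorithm}[ht]
\caption{One division step.}\label{alg:step}
\begin{algorithmic}[1]
\REQUIRE An integer $\delta$ and a regular vector $(f,g)$.
\ENSURE New values of $\delta$ and $(f,g)$, and a digit $e\in\F$.
\STATE \textbf{if} $\delta>0$ and $g(0)\ne0$ \textbf{then} exchange $f$ and
  $g$; $\delta\gets-\delta$; \textbf{end if}
\STATE $e\gets g(0)/f(0)$; $g\gets(g-ef)/X$; $\delta\gets\delta+1$.
\end{algorithmic}
\end{algorithm}

The first $t$ steps produce $t$ digits, which we call the \emph{code}, and a
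final value $\delta'$. They multiply the vector by a $2\times2$
\emph{transition matrix} $T$ over $\F[X,X^{-1}]$. We shall apply $T$ to all the
vectors of
\[
L_t(s)=\{(f,g):g\equiv sf\bmod X^t\}\qquad\text{and}\qquad
V_t(s;a,b)=L_t(s)\cap(\PP_a\times\PP_b),
\]
regular or not, where $s$ is the slope. We call $(a,b)$ the \emph{shape}. It
gives bounds on the degrees, which need not be attained. Note that
$V_0(s;a,b)=\PP_a\times\PP_b$.

\begin{lemma}\label{lem:steps}
The code, $\delta'$ and $T=T_t(\delta,s)$ depend only on $t$, $\delta$ and
$s\bmod X^t$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item For fixed $\delta$, the map from $s\bmod X^t$ to the code is a bijection.
  We have $\delta'\equiv\delta+t\bmod2$, $|\delta'|\le|\delta|+t$ and
  $\det T=\pm X^{-t}$, and $T^{-1}$ has polynomial entries. One scan of the
  code gives $\delta'$ and the sign.
\item If $a\ge0$, $b\ge t$ and $a-b=\delta$, then $T$ maps $V_t(s;a,b)$
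  bijectively onto $\PP_{a'}\times\PP_{b'}$, where $a'+b'=a+b-t$,
  $a'-b'=\delta'$ and $b'\ge b-t$. A vector of $L_t(s)$ is regular if and only
  if its image is.
\item If $\delta_1$ and $s'$ are the integer and the slope after $\tau\le t$
  steps, then $T=T_{t-\tau}(\delta_1,s')\,T_\tau(\delta,s)$, and
  $T_\tau(\delta,s)$ maps $L_t(s)$ onto $L_{t-\tau}(s')$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction it suffices to consider one step. Let $s^+$ be the next slope.
Without an exchange, $s=e+Xs^+$ and the step is $(f,g)\mapsto(f,(g-ef)/X)$. As
$e=0$ or $a\le b$, it maps $V_t(s;a,b)$ onto $V_{t-1}(s^+;a,b-1)$. With an
exchange, $1/s=e+Xs^+$ and the step is $(f,g)\mapsto(g,(f-eg)/X)$. As $b<a$, it
maps $V_t(s;a,b)$ onto $V_{t-1}(s^+;b,a-1)$. In this case $g(0)=s(0)f(0)$ with
$s(0)\ne0$, so regularity is preserved in both directions. An exchange occurs
exactly when $\delta>0$ and $e\ne0$. Hence
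$s\bmod X^t\mapsto(e,s^+\bmod X^{t-1})$ is a bijection. The other claims can be
read from these formulas.
\end{proof}

Let now $\deg A<\deg B=n$. Write $R_0=B$, $R_1=A$ and $R_{i-1}=Q_iR_i+R_{i+1}$
for the Euclidean divisions, with $R_h\ne0=R_{h+1}$, and let $d_i=\deg Q_i$.
Start from
\begin{equation}\label{eq:start}
v=\bigl(X^nB(1/X),\,X^{n-1}A(1/X)\bigr),\qquad(a,b)=(n+1,n),\qquad\delta=1,
\end{equation}
and perform steps until $b=0$. If $A\ne0$, the first $d_1-1$ digits are zero
and bring $\delta$ to $d_1$. Of the next $d_1+1$ steps, only the first has an
exchange. They perform the long division of $B$ by $A$, so their digits are the
coefficients of $Q_1$, leading one first. The state is then~\eqref{eq:start}
for the pair $(R_1,R_2)$. Once $(R_h,0)$ is reached, $\deg R_h$ zero digits
remain. So the final $f$ is the reversal of $R_h$, and the whole code is
\begin{equation}\label{eq:code}
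0^{d_1-1}\,Q_1\ \ 0^{d_2-1}\,Q_2\ \cdots\ 0^{d_h-1}\,Q_h\ \ 0^{\deg R_h}.
\end{equation}
The code and $R_h$ fill exactly the $2n+1$ cells of $B$ and $A$, and the blocks
can be parsed from left to right. This is the output format in
Theorem~\ref{thm:main}\ref{it:cf}. Such encodings of continued fractions are
known~\cite{Vie07}, and keeping the digits in the vacated cells is the
``dialog'' of~\cite{Kha25}.

\section{Over-place divisions of vectors}\label{sec:division}

From now on, $s\in\PP_t$ is stored in $t$ cells. In a vector of $L_t(s)$, the
$t$ lowest coefficients of $g$ are redundant, and we cannot afford to store
them.

\begin{definition}
Let $v=(f,g)\in V_t(s;a,b)$ with $b\ge t$, and let $\bar g=g\bdiv X^t$. The
vector $v$ \emph{packed at order $t$} is the array
\[
f_0,f_1,\dots,f_{a-1},\ \bar g_{b-t-1},\dots,\bar g_1,\bar g_0
\]
of \emph{length} $\ell=a+b-t$.
\end{definition}

Any content of $\ell$ cells is the packed form of exactly one vector of
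$V_t(s;a,b)$. If $a-b=\delta$, then $Tv$ packed at order $0$ also has length
$\ell$, by Lemma~\ref{lem:steps}. To \emph{apply $T$} means to replace the
first array by the second. The low-order coefficients are at the two ends of
the array, whatever its shape.

\subsection{Unbalanced shapes}

\begin{lemma}\label{lem:unbalanced}
Let $|\delta|\ge t\ge1$. One can apply $T$ to $r\ge0$ packed vectors of length
$\ell$ and replace $s$ by its code, or do the converse, in
$\bigO{\M_1(t)+r\M_1(\ell+t)}$ operations. This borrows $t$ cells, which may be
taken from the vectors.
\end{lemma}
\begin{proof}
If $\delta\le-t$, there is no exchange. The code is $s$, and
$Tv=(f,\bar g-(sf\bdiv X^t))$ is obtained by~\ref{B1}.

Let $\delta\ge t$. If $s=0$ there is nothing to do. Otherwise write
$s=X^j\sigma$ with $\sigma(0)\ne0$, and let $t'=t-j$. The first $j$ digits are
zero, and these steps divide $g$ by $X^j$ without changing the array. Then
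comes an exchange, which gives the vector $(g/X^j,f)\in L_{t'}(1/\sigma)$. To
obtain it packed at order $t'$, multiply the first $t'$ cells by $\sigma$
with~\ref{B2}, and reverse the rest of the array. Once this is done for all the
vectors, invert $\sigma$ by~\ref{B3}. Only this inversion borrows cells, and it
does not involve the vectors. The integer is now $-(\delta+j)\le-t'$, so the
first case applies. Each of these operations can be undone.
\end{proof}

\subsection{Division by a frame}

The next lemma is a $2\times2$ version of Hensel, or Montgomery~\cite{Mon85},
division. It shortens a vector and keeps its order.

\begin{definition}
A \emph{frame of order $t$} is a pair $(y_1,y_2)$ of vectors of $L_t(s)$ such
that $y_1$ is regular and $\det(y_1,y_2)$ has valuation exactly $t$.
\end{definition}

By Lemma~\ref{lem:steps}, a pair of vectors of $L_t(s)$ is a frame of order $t$
if and only if its image under $T$ is a frame of order $0$.

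\begin{lemma}\label{lem:frame}
Let $(y_1,y_2)$ be a frame of order $t\ge0$ in $V_t(s;a_0,b_0)$. Let
$1\le k\le\min(a_0,b_0-t)$, $a\ge a_0+k$ and $b\ge b_0+k$. Then
\[
(u_1,u_2,\rho)\mapsto v=u_1y_1+u_2y_2+X^k\rho
\]
is a bijection from $\PP_k^2\times V_t(s;a-k,b-k)$ to $V_t(s;a,b)$. With all
vectors packed at order $t$, one can replace $v$ by $(u_1\mid\rho\mid u_2)$, or
conversely, in-place in $\bigO{\M_1(a+b)}$ operations.
\end{lemma}
\begin{proof}
The module $L_t(s)$ has the basis $(1,s),(0,X^t)$. In this basis $v=(f,g)$ has
coordinates $(f,h)$, with
\begin{equation}\label{eq:h}
h=(g-sf)/X^t=\bar g-(sf\bdiv X^t).
\end{equation}
Let $(f_j,h_j)$ be the coordinates of $y_j=(f_j,g_j)$. As $f_1h_2-f_2h_1$ has a
non-zero constant term, there is a unique $(u_1,u_2)\in\PP_k^2$ such that
$v-u_1y_1-u_2y_2\in X^kL_t(s)$. Since $u_jy_j\in\PP_a\times\PP_b$, this gives
the bijection.

For the computation, use~\eqref{eq:h} and~\ref{B1} to put $h$, $h_1$ and $h_2$
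modulo $X^k$ in the last $k$ cells of $v$, $y_1$ and $y_2$. Then solve the
system modulo $X^k$, within the $k$ first and $k$ last cells of these arrays:
\[
h_1\gets h_1/f_1;\quad h_2\me h_1f_2;\quad
h\me h_1f;\quad h\gets h/h_2;\quad f\me f_2h;\quad f\gets f/f_1.
\]
The divisors have non-zero constant terms, by the definition of a frame. The
two ends of $v$ now hold $u_1$ and $u_2$. Undo the changes made to $y_1$ and
$y_2$. As $u_j\cdot(g_j\bmod X^t)$ has degree less than $k+t$, the two parts of
the packed form of $\rho$ are
\[
(f\bdiv X^k)-\sum_j(u_jf_j\bdiv X^k)\qquad\text{and}\qquad
(\bar g\bdiv X^k)-\sum_j(u_j\bar g_j\bdiv X^k).
\]
They are obtained in the middle cells of $v$ by~\ref{B1}. The converse undoes
these operations in the opposite order.
\end{proof}

\subsection{Division by a guide}

A recursive call sees only a part of the slope, so we must also lower the order
of the vectors. For one regular vector $z$, the \emph{guide}, the coefficients
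that stop being redundant take the place of the rest of the slope. The other
vectors are divided by $z$.

\begin{lemma}\label{lem:guide}
Let $1\le\tau\le t\le b$ and $s=s_0+X^{t-\tau}s_1$, with $s_0\in\PP_{t-\tau}$
and $s_1\in\PP_\tau$. The following bijections and their inverses are computed
in-place in $\bigO{\M_1(a+b)}$ operations.
\begin{enumerate}[label=(\roman*)]
\item\label{it:merge} For fixed $s_0$, the map from the pairs $(s_1,z)$, where
  $z\in V_t(s;a,b)$ is regular and packed at order $t$, to the regular vectors
  $z\in V_{t-\tau}(s_0;a,b)$ packed at order $t-\tau$.
\item\label{it:split} For such a vector $z$, given packed at order $t-\tau$,
  the map $(u,w^-)\mapsto w=uz+X^\tau w^-$ from
  $\PP_\tau\times V_{t-\tau}(s_0;a,b)$ to $V_t(s;a+\tau,b+\tau)$. Here $w^-$ is
  packed at order $t-\tau$ and $w$ at order $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z=(f_z,g_z)$. The coefficients of $g_z$ of degrees $t-\tau$ to $t-1$ are
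those of
\[
s_1f_z+(s_0f_z\bdiv X^{t-\tau})\bmod X^\tau.
\]
They are computed over $s_1$ by~\ref{B2} and~\ref{B1}, and this is invertible
since $f_z(0)\ne0$. Appending these cells to $z$, in decreasing order of
degree, proves~\ref{it:merge}.

For~\ref{it:split}, let $w=(f,g)$. Necessarily $u=f/f_z\bmod X^\tau$. With this
choice, $w-uz\in L_t(s)$ has its first entry divisible by $X^\tau$, and hence
its second entry too. Further, $X^\tau w^-\in L_t(s)$ if and only if
$w^-\in L_{t-\tau}(s_0)$. This gives the bijection. We compute $u$ in the first
$\tau$ cells of $w$ by~\ref{B2}. Let $\bar g_z=g_z\bdiv X^{t-\tau}$, which is
stored. As $u\cdot(g_z\bmod X^{t-\tau})$ has degree less than $t$, the packed
form of $w^-$ consists of
\[
(f\bdiv X^\tau)-(uf_z\bdiv X^\tau)\qquad\text{and}\qquad
(g\bdiv X^t)-(u\bar g_z\bdiv X^\tau).
\]
These are two operations~\ref{B1}.
\end{proof}

\section{Fast half-gcd with borrowed memory}\label{sec:jump}

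In this section, $t\ge2$ is a power of two and $\kappa=\delta\bmod2\in\{0,1\}$.
Every call performs an even number of steps, so $\kappa$ is the same throughout
the recursion.

\subsection{The recursion}

\begin{definition}
A \emph{workspace} of level $2$ is empty. A workspace of level $t\ge4$ consists
of two arrays $y_1,y_2$ of length $4t+\kappa$, an array $z$ of length
$3t+\kappa$, and a workspace of level $t/2$. It is \emph{admissible} if, at
each level, the first cells of $y_1$ and $z$ are non-zero, and the $2\times2$
matrix of the first and last cells of $y_1$ and $y_2$ is invertible.
\end{definition}

A workspace of level $t$ has at most $24t$ cells. Admissibility involves
neither $s$ nor the shape, and this lets each call reuse whatever the previous
one has left. Algorithm~\ref{alg:jump} is the only routine of this paper that
does not restore its auxiliary memory.

\begin{algorithm}[!ht]
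\caption{$\JUMP$: $t$ division steps on $r$ vectors.}\label{alg:jump}
\begin{algorithmic}[1]
\REQUIRE A power of two $t\ge2$; an integer $\delta$; $s\in\PP_t$; $r\ge0$
  vectors $v_i\in V_t(s;a,b)$ packed at order $t$, with $a-b=\delta$, $b\ge t$
  and $4t\le a+b-t\le128t$; an admissible workspace $W$ of level~$t$.
\ENSURE $s$ is replaced by its code and each $v_i$ by $Tv_i$, for
  $T=T_t(\delta,s)$; $W$ is modified.
\IF{$t=2$}
\STATE Compute the result in $\bigO{1}$ registers, one vector at a time.
\ELSIF{$|\delta|\ge t$}
\STATE Apply Lemma~\ref{lem:unbalanced}, borrowing cells from $W$.
\ELSE
\STATE Let $\tau=t/2$, $s=s_0+X^\tau s_1$, $a_0=(5t+\kappa+\delta)/2$ and
  $b_0=a_0-\delta$.
\STATE\label{l:frame} For $j=1,2$, let $f_j$ be the first $a_0$ cells of $y_j$,
  and add the coefficient of $X^t$ in $sf_j$ to the last cell of $y_j$.
\STATE\label{l:shorten} Divide each $v_i$ repeatedly by $(y_1,y_2)$, with
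  $k\le t$, until its remainder $\rho_i$ has shape $(a_0,b_0)$.
  \COMMENT{Lemma~\ref{lem:frame}}
\STATE\label{l:merge} Read $z$ in $V_t(s;a_0-\tau,b_0-\tau)$ and merge $s_1$
  into it. \COMMENT{Lemma~\ref{lem:guide}\ref{it:merge}}
\STATE\label{l:split} Write each $w$ among $\rho_1,\dots,\rho_r,y_1,y_2$ as
  $u_wz+X^\tau w^-$. \COMMENT{Lemma~\ref{lem:guide}\ref{it:split}}
\STATE\label{l:rec1} Apply $T_1=T_\tau(\delta,s_0)$ to $z$ and all the $w^-$;
  let $\delta_1$ be the new integer. \COMMENT{recursive call}
\STATE\label{l:unsplit} Form each $T_1w=u_wT_1z+X^\tau T_1w^-$, packed at order
  $\tau$. \COMMENT{Lemma~\ref{lem:guide}\ref{it:split}}
\STATE\label{l:extract} Extract the slope $s'\in\PP_\tau$ of $T_1z$ into the
  cells of $s_1$. \COMMENT{Lemma~\ref{lem:guide}\ref{it:merge}}
\STATE\label{l:rec2} Apply $T_2=T_\tau(\delta_1,s')$ to all the $T_1w$.
  \COMMENT{recursive call}
\STATE\label{l:lengthen} Form each $Tv_i$ from $T\rho_i$, the quotients of
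  line~\ref{l:shorten} and $(Ty_1,Ty_2)$. \COMMENT{Lemma~\ref{lem:frame}}
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:jump}
Algorithm~\ref{alg:jump} is correct and takes $\bigO{(r+1)\M_3(t)}$ operations,
$\bigO{1}$ extra cells and $\bigO{r+\log t}$ pointers. In addition:
\begin{enumerate}[label=(\roman*)]
\item\label{it:indep} The final workspace is admissible, and depends only on
  $\delta$, $s$ and the initial workspace. It depends neither on the vectors
  $v_i$ nor on their number.
\item\label{it:inverse} For fixed $t$, $\delta$, $r$ and shape, the algorithm
  is a bijection onto the set of all the triples made of a code, $r$ arrays of
  length $a+b-t$ and an admissible workspace. Its inverse is computed within
  the same bounds.
\end{enumerate}
\end{theorem}
\begin{proof}
We use induction on $t$. In the first two branches the workspace is unchanged,
and the claims follow from Lemmas~\ref{lem:steps} and~\ref{lem:unbalanced}. So
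let $t\ge4$ and $|\delta|<t$. Then $a_0$ and $b_0$ are integers larger
than~$2t$.

\emph{Correctness.}
After line~\ref{l:frame}, we read $y_1$ and $y_2$ as packed vectors of
$V_t(s;a_0,b_0)$, whose length is indeed $4t+\kappa$. By~\eqref{eq:h}, $h_j(0)$
is the former last cell of $y_j$. So admissibility makes $(y_1,y_2)$ a frame of
order $t$. The length $\ell$ of the $v_i$ has the parity of $\delta$, so
$a-a_0=b-b_0=(\ell-4t-\kappa)/2$ is a non-negative integer, at most $62t$.
Since $t\le\min(a_0,b_0-t)$, line~\ref{l:shorten} consists of $\bigO{1}$ valid
uses of Lemma~\ref{lem:frame} per vector.

The array $z$ has the length $3t+\kappa$ required in line~\ref{l:merge}, it is
regular, and $b_0-\tau\ge t$. After line~\ref{l:split}, the guide and the $r+2$
vectors $w^-$ all lie in $V_\tau(s_0;a_0-\tau,b_0-\tau)$ and have length
$7\tau+\kappa$. The first recursive call is therefore valid. Its results have a
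shape $(a_1,b_1)$ with $a_1-b_1=\delta_1$ and $b_1\ge b_0-2\tau\ge\tau$.

By Lemma~\ref{lem:steps}, $T_1z$ is a regular vector of $L_\tau(s')$, where
$s'$ is the slope after $\tau$ steps. Lines~\ref{l:unsplit} and~\ref{l:extract}
use Lemma~\ref{lem:guide} with $t$ replaced by $\tau$ and with the guide
$T_1z$. They give $s'$ and the vectors $T_1w\in V_\tau(s';a_1+\tau,b_1+\tau)$,
of length $8\tau+\kappa$. The second call is thus valid too. It leaves
$T_2T_1w=Tw$ in the cells of each $w$. The cells of $s$ then hold the codes of
$s_0$ and $s'$, which together form the code of $s$.

Now $(Ty_1,Ty_2)$ is a frame of order $0$. The two entries of its shape have
sum $4t+\kappa$ and differ by $|\delta'|<2t$, so both exceed $t$. Each division
$v=u_1y_1+u_2y_2+X^k\rho$ of line~\ref{l:shorten} gives
\[
Tv=u_1\,Ty_1+u_2\,Ty_2+X^k\,T\rho.
\]
The quotients $u_1$ and $u_2$ are still on both sides of $T\rho$. So
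Lemma~\ref{lem:frame} at order $0$, applied to these divisions from the last to
the first, produces $Tv_i$.

\emph{Proof of~\ref{it:indep}.}
The top level of the workspace ends with $Ty_1$, $Ty_2$ and with $T_1z$ packed
at order $\tau$. These are a frame of order $0$ and a regular vector, which is
the admissibility condition. They are determined by $\delta$, $s$ and the
initial arrays. The lower levels are changed only by the two recursive calls,
whose parameters $(\delta,s_0)$ and $(\delta_1,s')$ depend only on $\delta$ and
$s$. We conclude by induction.

\emph{Proof of~\ref{it:inverse}.}
Take any code, any $r$ arrays and any admissible workspace. Compute $\delta_1$
and $\delta'$ from $\delta$ and the code. This fixes all the shapes, and we
undo the lines from the last to the first. By admissibility, the arrays
$y_1,y_2$ hold a frame of order $0$ and $z$ is regular. So
lines~\ref{l:lengthen} to~\ref{l:rec1} can be undone, by the bijections of
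Lemmas~\ref{lem:frame} and~\ref{lem:guide} and by induction. This yields $s'$,
$s_0$ and a regular vector $z\in L_\tau(s_0)$. Let $s$ be the slope of $z$
modulo $X^t$. As $T_1z$ has slope $s'$ modulo $X^\tau$, the code of $s$ is the
given one. Lines~\ref{l:split} and~\ref{l:merge} are undone by
Lemma~\ref{lem:guide}. The arrays $y_1,y_2$ then hold the preimage under $T$ of
a frame of order $0$, which is a frame of order $t$. So line~\ref{l:shorten}
can be undone, and undoing line~\ref{l:frame} gives an admissible workspace.
The preimage is unique at each stage.

\emph{Complexity.}
At depth $j$ there are at most $2^j$ calls, each with at most $r+3j$ vectors of
length $\bigO{t/2^j}$. The total cost is
\[
\mathcal{O}\Bigl(\sum_{0\le j<\log_2t}2^j\,(r+3j+3)\,\M_1(t/2^j)\Bigr)
=\bigO{(r+1)\M_3(t)}.
\]
In general this uses $2^j\M_1(t/2^j)\le\M_1(t)$. When
$\M(t)=\Theta(t^{1+\epsilon})$, it uses the convergence of
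$\sum_j(j+1)2^{-\epsilon j}$. No extra cell is kept across a recursive call.
Each of the $\bigO{r+\log t}$ current vectors has one array descriptor, which
is narrowed before a call and widened after it, by amounts common to the
vectors involved. The stack thus needs only $\bigO{1}$ further pointers per
level.
\end{proof}

\subsection{Restoring the workspace}

\begin{proposition}\label{prop:apply}
Let $v\in V_t(s;a,b)$, with $a-b=\delta$, $b\ge t$ and length between $4t$ and
$128t$. Suppose that either $s$ or its code is stored. Borrowing $24t$ cells,
one can replace $v$ by $Tv$, or conversely, in-place in $\bigO{\M_3(t)}$
operations. The slope or code is restored, and $\delta'$ and the sign of
$\det T$ are obtained as well.
\end{proposition}
\begin{proof}
First make the borrowed cells admissible. At each level, add $1$ to the first
cell of $z$ if it is zero, and likewise for $y_1$. Then add $1$ to the last
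cell of $y_2$ if the $2\times2$ matrix is singular. Three bits per level record
these changes, which are undone at the end.

Let $J_1$ be Algorithm~\ref{alg:jump} run on the vector $v$, and let $J_0$ be
the same algorithm run on no vector. By Theorem~\ref{thm:jump}, both act by the
same bijection on the pair formed by $s$ and the workspace. So if $s$ is
stored, $J_0^{-1}\circ J_1$ applies $T$ and changes nothing else. If the code
is stored, $J_1\circ J_0^{-1}$ does so. Their inverses apply $T^{-1}$. In each
case the code is in memory at some point, and can be scanned.
\end{proof}

\subsection{From the slope to the code}

The backward run in Proposition~\ref{prop:apply} also turns the code back into
the slope. To keep the code, we use a second recursion.

\begin{proposition}\label{prop:code}
Borrowing $29t$ cells, one can replace $s\in\PP_t$ by its code, or conversely,
in-place in $\bigO{\M_4(t)}$ operations.
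\end{proposition}
\begin{proof}
The case $t=2$ is immediate, and Lemma~\ref{lem:unbalanced} covers
$|\delta|\ge t$. Otherwise we use the notations of Algorithm~\ref{alg:jump}.
Borrow $4t+\kappa$ cells, make the first one non-zero, and record this change
in one bit. Read these cells as a regular vector $z\in V_t(s;a_0,b_0)$. The
other borrowed cells serve for Proposition~\ref{prop:apply}.
\begin{enumerate}
\item Merge $s_1$ into $z$ by Lemma~\ref{lem:guide}\ref{it:merge}, and apply
  $T_1$ to $z$, using $s_0$.
\item Extract $s'$ from $T_1z$ into the cells of $s_1$, and apply $T_2$, using
  $s'$. The cells of $z$ now hold $Tz$.
\item Replace $s_0$ and $s'$ by their codes recursively. These two calls borrow
  from the same $29t$ cells, and restore them.
\item Apply $T^{-1}$ to $Tz$, using the code of $s$, and reset the first cell
  of $z$.
\end{enumerate}
The borrowed cells are restored. For the converse, prepare $z$ in the same way
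and undo the four steps. The cost satisfies $C(t)\le2C(t/2)+\bigO{\M_3(t)}$,
and each level keeps $\bigO{1}$ pointers.
\end{proof}

\section{Fast in-place Euclidean algorithm}\label{sec:euclid}

\subsection{Borrowing from the vector itself}

If the vector is long enough, one part of it can be borrowed while another is
transformed.

\begin{proposition}\label{prop:self}
Let $v\in V_t(s;a,b)$, with $a-b=\delta$, $b\ge t\ge1$ and length
$\ell\ge53t$. Suppose that $|\delta|\ge t$, or that $t\ge2$ is a power of two
and $\ell\le128t$. Given $s$, one can replace $v$ by $Tv$, or conversely,
in-place in $\bigO{\M_3(\ell)}$ operations, without borrowing any other cell.
\end{proposition}
\begin{proof}
If $|\delta|\ge t$, use Lemma~\ref{lem:unbalanced} with $r=1$, and then its
converse with $r=0$ to restore $s$. So let $|\delta|<t$ and $k=12t$. We have
$a,b\ge26t$, and we make three calls to Proposition~\ref{prop:apply}.

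Removing $k$ \emph{outer} cells at each end of $v$ leaves the packed form of a
vector $v_1\in V_t(s;a-k,b-k)$, of length at least $29t$. By construction,
\begin{equation}\label{eq:outer}
v-X^kv_1\in\PP_k\times\PP_{k+t}.
\end{equation}
First, replace $v_1$ by $Tv_1$, borrowing the $24t$ outer cells.

Define $a_1,b_1$ by $a_1+b_1=4t+\kappa$ and $a_1-b_1=\delta'$. Both exceed $t$.
Write $Tv_1=w+w^+$, where $w\in\PP_{a_1}\times\PP_{b_1}$ is the low-order part.
The coefficients of $w^+$ occupy at least $24t$ \emph{central} cells. Second,
borrow these cells and replace $w$ by the packed vector $v_2=T^{-1}w$.

Consider $\tilde v=v-X^k(v_1-v_2)\in L_t(s)$. As $T^{-1}$ is polynomial and
$X^t$ divides $w^+$, the vector $v_1-v_2=T^{-1}w^+$ is divisible by $X^t$. So
$\tilde v\equiv v\bmod X^{k+t}$, and $\tilde v$ has the same outer cells as
$v$. By~\eqref{eq:outer}, its other stored coefficients are those of $v_2$.
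Hence the array without its central cells is now the packed form of $\tilde v$.
Its length is $28t+\kappa$, and its shape has difference $\delta$.

Third, apply $T$ to $\tilde v$, again borrowing the central cells. This gives
\[
T\tilde v=Tv-X^kw^+\in\PP_{a_1+k}\times\PP_{b_1+k}.
\]
The central cells hold the remaining coefficients, those of $X^kw^+$, so the
whole array is $Tv$.

For the converse, first compute $\delta'$ by running $J_0$ and $J_0^{-1}$ on
cells borrowed from the vector. Then undo the three calls.
\end{proof}

\subsection{Over-place quotient sequence and gcd}\label{ssec:rounds}

Let $v=(f,g)$ be regular, of shape $(a,b)$ and packed at order $0$. Let
$N=a+b$ and $\delta=a-b$. If $N\ge128$ and $b\ge2$, a \emph{round} consists of
the following operations.
\begin{enumerate}
\item Let $t_0$ be the largest power of two not exceeding $N/64$, and let
  $t=\min(t_0,b-1)$.
\item Divide the last $t$ cells by $f$ modulo $X^t$, with~\ref{B2}. They now
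  hold the slope $s$, and the other cells hold $v$ packed at order $t$.
\item Replace $v$ by $Tv$, with Proposition~\ref{prop:self}.
\end{enumerate}
The next round works on $Tv$, and leaves $s$ aside.

\begin{lemma}\label{lem:rounds}
Proposition~\ref{prop:self} applies in a round, both to $v$ and to any vector
of $V_t(s;a-1,b-1)$. Starting from size $N$, there are $\bigO{\log N}$
successive rounds, and their sizes sum to $\bigO{N}$.
\end{lemma}
\begin{proof}
The two lengths are at least $N-2-t\ge53t$, and $b-1\ge t$. If $t=t_0$, then
$t\ge2$ and $N<128t$. The proposition applies, and the size is multiplied by at
most $127/128$. If $t<t_0$, then $b\le t_0$ and $\delta=N-2b\ge t$, so the
proposition applies again. In that case, if $s=0$, the new $b$ is $1$ and there
is no further round. If $s\ne0$, an exchange occurs and the new $b$ is at least
$a-t>N/2$. The next round, if there is one, is then of the first kind.
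\end{proof}

\begin{algorithm}[ht]
\caption{Over-place Euclidean algorithm.}\label{alg:euclid}
\begin{algorithmic}[1]
\REQUIRE $B$ of degree $n\ge1$ and $A\in\PP_n$.
\ENSURE $(B,A)$ is replaced by the code~\eqref{eq:code} and $R_h$.
\STATE Arrange the input as in~\eqref{eq:start}.
\WHILE{$a+b\ge128$ and $b\ge2$}
\STATE Perform a round. \COMMENT{Proposition~\ref{prop:self}}
\STATE\label{l:code} Replace its slope by its code, borrowing from the vector.
  \COMMENT{Proposition~\ref{prop:code} or Lemma~\ref{lem:unbalanced}}
\ENDWHILE
\STATE\label{l:end} Perform single steps until $b=0$, storing each digit in the
  cell that it frees.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:euclid}
Algorithm~\ref{alg:euclid} is correct. It and its inverse are in-place and take
$\bigO{\M_4(n)}$ operations. The gcd alone is accumulated in-place in
$\bigO{\M_3(n)}$ operations.
\end{theorem}
\begin{proof}
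The algorithm performs the steps described in Section~\ref{ssec:classical}. In
line~\ref{l:code}, the vector has at least $63t$ cells, which is enough to
borrow from. By Lemma~\ref{lem:rounds}, the loop costs $\bigO{\M_4(n)}$.
Line~\ref{l:end} takes linear time. Indeed, either the size is bounded, or
$b\le1$ and the remaining steps amount at most to an exchange followed by a
division by a constant.

For the inverse, note that any sequence of non-constant polynomials $Q_i$,
together with a non-zero $R_h$, comes from exactly one pair $(B,A)$. One scan
of the code gives the shape at the beginning of each round, and these shapes
fit in $\bigO{\log n}$ pointers. All the operations are then undone in the
opposite order.

For the gcd, omit line~\ref{l:code}. The final vector still holds $R_h$. Add
$R_h/\lc(R_h)$ to the output and undo the computation.
\end{proof}

\section{Fast over-place Sylvester and modular operations}\label{sec:modular}

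\subsection{Over-place Sylvester product and system solving}

\begin{theorem}\label{thm:sylvester}
Let $F,G\in\F[X]$ be non-zero and coprime, with $\deg F=k$, and let
$m\ge\deg G$. The bijection
\[
\PP_k\times\PP_m\to\PP_{k+m},\qquad(U,V)\mapsto UG+VF,
\]
and its inverse are computed over-place, by in-place algorithms, in
$\bigO{\M_3(k+m)}$ operations.
\end{theorem}
\begin{proof}
Suppose first that $m=\deg G$. The statement is then symmetric in $F$ and $G$,
and they are coprime, so we may assume $F(0)\ne0$. We have $UG+VF=\det(v,w)$
for $v=(F,G)$ and $w=(-U,V)$. More generally, we treat any regular $v=(f,g)$ of
shape $(a,b)$, with $b\ge1$, for which
\[
\Sigma_v:\PP_{a-1}\times\PP_{b-1}\to\PP_{a+b-2},\qquad w\mapsto\det(v,w),
\]
is bijective. If $a+b<128$, the problem has bounded size. If $b=1$, then
$\Sigma_v$ multiplies the first entry of $w$ by the constant $-g$.

Otherwise perform a round on $v$, which gives $s$ and $v'=Tv$, of shape
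$(a',b')$ with $b'\ge1$. Let $w=(p,q)$, and compute $e=q-sp\bmod X^t$ in its
last $t$ cells by~\ref{B1}. Its other cells are the packed form of
$w-(0,e)\in V_t(s;a-1,b-1)$. By Lemma~\ref{lem:rounds}, we can replace them by
$w'=T(w-(0,e))\in\PP_{a'-1}\times\PP_{b'-1}$. Since $\det T=\pm X^{-t}$, with a
known sign,
\begin{equation}\label{eq:syl}
\Sigma_v(w)=fe\pm X^t\,\Sigma_{v'}(w').
\end{equation}
The maps $w\mapsto(e,w')$ and $(e,P)\mapsto fe+X^tP$ are bijections, so
$\Sigma_{v'}$ is a bijection too. Replace $w'$ by $P=\pm\Sigma_{v'}(w')$
recursively, and undo the round to recover $v$. Then $P\pe fe\bdiv X^t$,
followed by $e\gets fe\bmod X^t$, gives the coefficients of~\eqref{eq:syl}.

For the inverse, first split the input into $e$ and $P$ by undoing these last
two operations. Then perform the round, recover $w'$ recursively, apply
$T^{-1}$, recover $q\bmod X^t$ from $e$, and undo the round. In both
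directions, Lemma~\ref{lem:rounds} bounds the cost and the depth of the
recursion.

If $m>\deg G$, write $V=V_0+X^{\deg G}V_1$ with $\deg V_0<\deg G$, and replace
$(U,V_0)$ by $P=UG+V_0F$. Add $V_1F\bmod X^k$ to the top $k$ coefficients of
$P$. Then replace $V_1$ by $V_1F\bdiv X^k$, which is~\ref{B2} on the reversed
polynomials. Both steps are invertible.
\end{proof}

\begin{corollary}\label{cor:bezout}
Let $A\ne0$ and $\deg A<\deg B=n$. The resultant of $A$ and $B$ is computed,
and their B\'ezout cofactors of least degrees are accumulated, in-place in
$\bigO{\M_4(n)}$ operations.
\end{corollary}
\begin{proof}
Save $\lc(B)$ and run Algorithm~\ref{alg:euclid}. The resultant is zero unless
$R_h$ is constant. In that case, a scan of the code gives the degrees
$n_i=\deg R_i$ and the values $\lc(R_i)=\lc(R_{i-1})/\lc(Q_i)$. The resultant
follows in linear time from $\Res(R_{h-1},R_h)=R_h^{n_{h-1}}$ and, for $i<h$,
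\[
\Res(R_{i-1},R_i)=(-1)^{n_{i-1}n_i}\lc(R_i)^{n_{i-1}-n_{i+1}}\Res(R_i,R_{i+1}).
\]

For the cofactors, run the inverse of Algorithm~\ref{alg:euclid} on
$Q_1,\dots,Q_h$, with last remainder $1$ held in an extra cell. This gives the
coprime pair $(F,G)=(B/R_h,A/R_h)$. Apply Theorem~\ref{thm:sylvester} to the
lowest $\deg F$ and $\deg G$ cells of the two accumulators, add $1/\lc(R_h)$ to
the result, and apply the inverse map. By linearity, this adds to the
accumulators the pair $(U,V)\in\PP_{\deg F}\times\PP_{\deg G}$ such that
$UA+VB=R_h/\lc(R_h)$. In both cases, we end by restoring $A$ and $B$.
\end{proof}

\subsection{Over-place modular inversion}

Let $A$ and $B$ be coprime, so that $R_h=\gamma$ is a non-zero constant. Define
the continuants by $K_{-1}=0$, $K_0=1$ and $K_j=Q_jK_{j-1}+K_{j-2}$. The
following classical identities hold for $0\le j\le h$, by induction on $j$:
\begin{equation}\label{eq:cont}
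B=K_jR_j+K_{j-1}R_{j+1}\qquad\text{and}\qquad
AK_j\equiv(-1)^jR_{j+1}\bmod B.
\end{equation}
The degrees of the $K_j$ increase strictly. So the pair $(K_j,K_{j-1})$ has
quotients $Q_j,\dots,Q_1$ and last non-zero remainder $1$. The order of the
blocks of~\eqref{eq:code} can be reversed in linear time: reverse each block
during a scan, and then reverse the whole sequence.

\begin{theorem}\label{thm:inverse}
If $\deg A<\deg B=n$ and $\gcd(A,B)=1$, then $A\gets A^{-1}\bmod B$ is computed
in-place in $\bigO{\M_4(n)}$ operations.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:euclid}, reverse the order of the quotients, and run the
inverse algorithm. The result is
$(\gamma K_h,\gamma K_{h-1})=(B,\gamma K_{h-1})$. By~\eqref{eq:cont},
$AK_{h-1}\equiv(-1)^{h-1}\gamma\bmod B$. It remains to multiply the second
polynomial by $(-1)^{h-1}\gamma^{-2}$.
\end{proof}

\subsection{Over-place modular multiplication and division}

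The Sylvester map of $A$ and $B$ may act on nearly $2n$ cells, while $C$ has
only $n$. We therefore cut the sequence of quotients in the middle, and factor
the multiplication by $A$ into two maps of dimension $n$.

\begin{algorithm}[ht]
\caption{Over-place modular multiplication.}\label{alg:modmul}
\begin{algorithmic}[1]
\REQUIRE $B$ of degree $n$; $A,C\in\PP_n$, with $A$ non-constant and coprime
  to $B$.
\ENSURE $C\gets AC\bmod B$.
\STATE\label{l:m1} Replace $(B,A)$ by $Q_1,\dots,Q_h$ and $\gamma$.
  \COMMENT{Algorithm~\ref{alg:euclid}}
\STATE Choose $j\in\{0,\dots,h\}$ such that $k=d_1+\dots+d_j$ minimizes
  $|2k-n|$.
\STATE Reverse the order of $Q_1,\dots,Q_j$ and, with last remainder $1$ in an
  extra cell, replace them by $(K_j,K_{j-1})$.
  \COMMENT{inverse of Algorithm~\ref{alg:euclid}}
\STATE\label{l:m4} Replace $Q_{j+1},\dots,Q_h$ and $\gamma$ by $(R_j,R_{j+1})$.
  \COMMENT{inverse of Algorithm~\ref{alg:euclid}}
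\STATE\label{l:m5} Replace $C$ by $(U,V)\in\PP_k\times\PP_{n-k}$ such that
  $C=UK_{j-1}+VK_j$. \COMMENT{Theorem~\ref{thm:sylvester}}
\STATE\label{l:m6} Replace $(U,V)$ by $(-1)^j(VR_{j+1}-UR_j)$.
  \COMMENT{Theorem~\ref{thm:sylvester}}
\STATE Undo lines~\ref{l:m1} to~\ref{l:m4}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:modmul}
If $\deg A,\deg C<\deg B=n$ and $\gcd(A,B)=1$, then $C\gets AC\bmod B$ and
$C\gets A^{-1}C\bmod B$ are computed in-place in $\bigO{\M_4(n)}$ operations.
\end{theorem}
\begin{proof}
A constant $A$ only scales $C$. Otherwise $h\ge2$, and we use
Algorithm~\ref{alg:modmul}. The quantity $|2k-n|$ equals $n$ for $j=0$ and
$j=h$, and is smaller in between. Hence $1\le j\le h-1$, and the pairs
$(K_j,K_{j-1})$ and $(R_j,R_{j+1})$ consist of non-zero coprime polynomials,
with $\deg K_j=k$ and $\deg R_j=n-k$. Comparing $j$ with $j-1$ and $j+1$ gives
$-d_{j+1}\le2k-n\le d_j$, that is,
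\[
\deg K_{j-1}=k-d_j\le n-k\qquad\text{and}\qquad
\deg R_{j+1}=n-k-d_{j+1}\le k.
\]
So Theorem~\ref{thm:sylvester} applies in line~\ref{l:m5} with $m=n-k$, and in
line~\ref{l:m6} with $m=k$. The result lies in $\PP_n$, and it is congruent to
$AC$ modulo $B$ by~\eqref{eq:cont}. For the division, replace
lines~\ref{l:m5} and~\ref{l:m6} by their inverses, in the opposite order.
\end{proof}

Theorems~\ref{thm:euclid}, \ref{thm:sylvester}, \ref{thm:inverse}
and~\ref{thm:modmul} and Corollary~\ref{cor:bezout} together prove
Theorem~\ref{thm:main}.

\section{Conclusion}

Once the operands are writable, the Euclidean algorithm for polynomials needs
no trade-off between time and space, up to logarithmic factors. In particular,
in an extension field $\F[X]/(B)$, products by a non-zero element, quotients
and inverses can all overwrite their operand in quasi-linear time.

Several questions remain open. In the quasi-linear regime, our bounds exceed
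that of the usual half-gcd by two or three logarithmic factors. One comes from
the over-place series operations~\ref{B2}, one from the vectors carried down
the recursion, and the last one from Proposition~\ref{prop:code}. We have
neither optimized the constants nor implemented the algorithms. Our modular
operations also write to the modulus, and we do not know whether $B$ can be
kept read-only at a similar cost. Finally, one would like the same results for
integers. There, carries break the exact count of cells on which the packed
forms rely.

\end{document}
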